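# The Accuracy of a Subspace Estimated from Gaussian Training Data: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*—The analysis of matched subspace detectors by Asendorf and Nadakuditi rests on one theorem. For Gaussian training data containing a fixed number of signals of distinct strengths, the $i$-th sample eigenvector is almost surely asymptotically orthogonal to the $j$-th signal direction whenever $i\neq j$. We give a short, self-contained proof for real or complex data, any finite limiting ratio of dimension to sample size, and signals above, at or below the phase transition. A known Householder reduction turns the data matrix into a band matrix whose limit has two nonzero diagonals. One factorization of this limit then gives both the eigenvalues and the eigenvectors. We use no limiting spectral distribution, Stieltjes transform or prior result on extreme eigenvalues. The only probabilistic estimate is the concentration of the length of a Gaussian vector.**

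***Index Terms*—Matched subspace detector, spiked covariance model, random matrix theory, phase transition, band matrix**

## I. Introduction

A matched subspace detector that learns its subspace from noisy training data can only be as good as the sample eigenvectors it uses. Asendorf and Nadakuditi [1] predict the ROC curves of such detectors by showing that the matrix of inner products between the true and estimated eigenvectors becomes diagonal in the large system limit. This is their Theorem 3.1. Their appendix proves it when every signal lies above the phase transition. For the remaining cases it points to eigenvalue rigidity and omits the argument.

The full statement is known. Resolvent arguments for spiked models appear in [2], [3], a variant based on spectral measures in [4], and quantitative bounds based on local laws in [5]. The simplest complete treatment that we know of is in the notes of Johnstone and Yang [6], written for real data. It combines the Marchenko–Pastur law and its Stieltjes transform, convergence of the largest noise eigenvalue, the eigenvalue limits of [7], a law of large numbers for quadratic forms, and an eigenvector perturbation lemma. Weak signals require a separate argument there, based on a divergent integral.

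The proof given here needs none of these ingredients. We rotate the data into band form, observe that the limiting band matrix is a diagonal matrix plus a multiple of a shift, and complete a square. The resulting identity, (5) below, bounds the sample eigenvalues from both sides. It also reduces the eigenvector equation to a first-order recursion, from which the theorem can be read off.

The starting point is borrowed. Householder reduction of Gaussian matrices goes back to Trotter [8], and Silverstein [9] used it to bound extreme Wishart eigenvalues. The band form for several signals is due to Bloemendal and Virág [10], who used it to study critical fluctuations. Taking entrywise limits of tridiagonal models, testing them on fixed vectors, and passing to weak limits of eigenvectors are standard in the operator approach surveyed in [11], [12]. The notes [12] treat the rank-one transition for the Gaussian orthogonal ensemble in this way. Jacobi matrices and their Cholesky factors are applied to spiked covariances in [13], and (5) is a factorization of this familiar kind. Our contribution is to use it to obtain the entire rank-$k$ theorem from first principles.

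Section II specifies the model and the claim. Section III derives the band form and its limit, and Section IV proves the theorem. Sections V and VI discuss the argument and its scope. The Appendix recovers the known formula for the diagonal inner products, which the proof of the theorem does not need.

## II. Problem Statement

### A. Training Data Model

The columns of the $n\times m$ training matrix $Y$ are independent copies of $Ux+z$. Here $U=[u_1\ \dots\ u_k]$ is deterministic with orthonormal columns. The vectors $x$ and $z$ are independent, centered and Gaussian, with covariances

$$\Sigma=\mathbf{diag}(\sigma_1^2,\dots,\sigma_k^2),\quad \sigma_1>\dots>\sigma_k>0,\qquad\text{and}\qquad I_n .$$

The data may be real or circularly symmetric complex. In the real case, read "orthogonal" for "unitary". A Gaussian vector or matrix is called *standard* if its entries are i.i.d. $\mathcal N(0,1)$ or $\mathcal{CN}(0,1)$, as appropriate.

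We keep $k$ and $\Sigma$ fixed and let $n,m\to\infty$ along a sequence of distinct pairs $(n,m)$ with $n/m\to c\in[0,\infty)$. A subscript $n$ labels the terms of this sequence. The matrix $U$ may vary with $n$, and data sets of different sizes may depend on one another arbitrarily.

Let $\widehat\lambda_1\ge\widehat\lambda_2\ge\cdots$ be the eigenvalues of $S=YY^H/m$, and let $\widehat u_1,\widehat u_2,\dots$ be any corresponding orthonormal eigenvectors. We write $\langle u,v\rangle=u^Hv$.

### B. Problem: Show that the Cross Terms Vanish

The claim of [1, Theorem 3.1] is that

$$\langle u_j,\widehat u_i\rangle\xrightarrow{\text{a.s.}}0\qquad\text{for all } i\ne j\text{ in }\{1,\dots,k\}. \tag{1}$$

No condition is placed on the position of $\sigma_i^2$ or $\sigma_j^2$ relative to the phase transition $\sqrt c$.

## III. Pertinent Results from Random Matrix Theory

### A. The Band Form

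The following reduction appears in [10, Section 2.2]. We include its proof.

*Proposition 3.1:* Let $Z$ be an $n\times m$ standard Gaussian matrix with $n\ge k$. There are unitary matrices $P=I_k\oplus P'$ and $Q$, depending on $Z$, such that $L=PZQ$ has the following properties. Its entries vanish outside the band $0\le s-t\le k$ and are nonnegative when $s-t\in\{0,k\}$. On the band, $|L_{st}|$ is distributed as the length of a standard Gaussian vector of dimension

$$d_{st}=\begin{cases}m-t+1 & s=t\\ 1 & t<s<t+k\\ n-s+1 & s=t+k.\end{cases}$$

*Proof:* Multiply $Z$ on the right by a unitary matrix that turns the first row into $(\text{its length},0,\dots,0)$. This matrix depends only on the first row, so the other rows remain standard Gaussian.

Next apply to rows $k+1,\dots,n$, if there are any, a unitary matrix that turns their part of the first column into $(\text{its length},0,\dots,0)^T$. This matrix depends only on the first column, so the submatrix obtained by deleting the first row and column remains standard Gaussian.

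The first row and column now have the stated form. Repeat the procedure on the submatrix until it is empty. Later steps act only on columns $2,3,\dots$ and rows $k+2,k+3,\dots$, so they preserve the first row and column. No left multiplication acts on the first $k$ rows. ∎

### B. The Large System Limit

From now on we pad $\Sigma$ with zeros to whatever size is needed, and put $C=I+\Sigma$. Choose a deterministic unitary matrix $V$ whose first $k$ columns are $U$. Then $V^HY=C^{1/2}Z$ with $Z$ standard Gaussian. Since $P$ commutes with $C$, the band matrix

$$A_n:=\frac{C^{1/2}L}{\sqrt m}=\frac{PV^HYQ}{\sqrt m}$$

satisfies $A_nA_n^H=(PV^H)S(PV^H)^H$. Since $P$ also fixes the first $k$ coordinates, the unit vector $v_n=PV^H\widehat u_i$ satisfies

$$A_nA_n^Hv_n=\widehat\lambda_i v_n,\qquad (v_n)_j=\langle u_j,\widehat u_i\rangle\quad(j\le k). \tag{2}$$

Pad $A_n$ and $v_n$ with zeros, so that we may work in the sequence space $\ell^2$ with basis $e_1,e_2,\dots$. Let $T$ be the shift $Te_t=e_{t+k}$. Note that $T^HT=I$ and $\Sigma T=0$. Define

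$$A:=C^{1/2}(I+\sqrt c\,T)=C^{1/2}+\sqrt c\,T. \tag{3}$$

For $f\in\ell^2$, let $|f|$ denote the vector of the moduli of its entries.

*Proposition 3.2:* Almost surely, $A_nf\to Af$ and $A_n^Hf\to A^Hf$ for every $f\in\ell^2$, and there are numbers $\epsilon_n\to0$ such that

$$\|A_nf\|\le\big\|A|f|\big\|+\epsilon_n\|f\|\qquad\text{for all }f\in\ell^2. \tag{4}$$

*Proof:* A standard Gaussian vector $g$ of dimension $d$ satisfies

$$\mathbb P\big(\big|\|g\|-\sqrt d\big|\ge r\big)\le2e^{-\kappa r^2}\qquad(r\ge0)$$

for an absolute constant $\kappa>0$ [14, Theorem 3.1.1]. In the complex case, apply this to the $2d$ real coordinates of $\sqrt2\,g$.

The band contains at most $(k+1)m$ entries. Hence

$$\delta_n:=m^{-1/2}\max_{s,t}\big||L_{st}|-\sqrt{d_{st}}\big|$$

exceeds a given $\delta>0$ with probability at most $2(k+1)me^{-\kappa\delta^2m}$. These bounds are summable because $n=O(m)$. By the Borel–Cantelli lemma, $\delta_n\to0$ almost surely.

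In the three cases of Proposition 3.1, $d_{st}/m$ is at most $1$, $1/m$ and $n/m$, respectively. For fixed $s,t$ it tends to $1$, $0$ and $c$. Therefore each entry of $A_n$ converges to the corresponding entry of $A$, and $|(A_n)_{st}|\le A_{st}+o(1)$ uniformly on the band.

A matrix supported on $k+1$ diagonals has norm at most $k+1$ times the largest modulus of its entries. This gives (4), and in particular $\sup_n\|A_n\|<\infty$. Entrywise convergence and the band structure give the two limits for finitely supported $f$. The norm bound extends them to all of $\ell^2$. ∎

We fix an outcome for which Proposition 3.2 holds. Everything that follows is deterministic.

## IV. Accuracy of the Estimated Subspace

### A. The Factorization

For $\theta>0$, put

$$\varphi(\theta)=(1+\theta)\Big(1+\frac c\theta\Big),\qquad q=\frac{\sqrt c}{\theta},\qquad R=I-qT .$$

Using $T^HT=I$ and $\Sigma T=0$, we compute

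$$\begin{aligned}A^HA&=(1+c)I+\Sigma+\sqrt c\,(T+T^H),\\ R^H(\theta I-\Sigma)R&=(\theta+c/\theta)I-\Sigma-\sqrt c\,(T+T^H).\end{aligned}$$

Adding the two lines gives

$$\boxed{\varphi(\theta)I-A^HA=R^H(\theta I-\Sigma)R.} \tag{5}$$

Note that $R$ leaves the first $k$ coordinates of any vector unchanged.

### B. Eigenvalue Aspects

The following limit is known [7]. We derive it from (5).

*Proposition 4.1:* For $i\le k$, let $\theta_i=\max(\sigma_i^2,\sqrt c)$. Then $\widehat\lambda_i\xrightarrow{\text{a.s.}}\varphi(\theta_i)$.

*Proof:* We apply the Courant–Fischer principle to $A_n^HA_n$, whose $i$-th largest eigenvalue is $\widehat\lambda_i$.

*Upper bound.* Take $\theta=\theta_i$, and let $f$ vanish in its first $i-1$ coordinates. Then so does $R|f|$. The diagonal entries of $\theta I-\Sigma$ are nonnegative from the $i$-th onward, so (5) gives $\|A|f|\|^2\le\varphi(\theta)\|f\|^2$. Such vectors $f$ form a subspace of codimension $i-1$, and (4) yields

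$$\limsup\widehat\lambda_i\le\varphi(\theta). \tag{6}$$

*Lower bound.* Take $\theta>\theta_i$, so that $q<1$ and $R$ is invertible. Consider the $i$-dimensional space of vectors

$$f=R^{-1}w=\sum_{r\ge0}q^rT^rw,\qquad w\in\operatorname{span}(e_1,\dots,e_i).$$

The summands have disjoint supports, so $\|w\|^2=(1-q^2)\|f\|^2$. By (5),

$$\|Af\|^2=\varphi(\theta)\|f\|^2-w^H(\theta I-\Sigma)w\ \ge\ \big[\varphi(\theta)-(\theta-\sigma_i^2)(1-q^2)\big]\|f\|^2 .$$

Since $A_n\to A$ uniformly on the unit sphere of this finite-dimensional space, $\liminf\widehat\lambda_i$ is at least the quantity in brackets. Now let $\theta\downarrow\theta_i$. One of the factors $\theta-\sigma_i^2$ and $1-q^2$ tends to zero, so the bracket tends to $\varphi(\theta_i)$. ∎

### C. Eigenvector Aspects

*Theorem 4.1:* Under the model of Section II-A, $\langle u_j,\widehat u_i\rangle\xrightarrow{\text{a.s.}}0$ for all $i\ne j$ in $\{1,\dots,k\}$. If $\sigma_i^2\le\sqrt c$, the same holds for $j=i$.

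*Proof:* Take $\theta=\theta_i$, so that $q\le1$. Every subsequence of the unit vectors $v_n$ in (2) has a further subsequence that converges in each coordinate. Its limit $v$ lies in $\ell^2$ by Fatou's lemma. It suffices to show that $v_j=0$ for every such limit.

Because $A_n$ is banded, each coordinate of the eigenvector equation (2) involves a fixed finite set of entries of $A_n$ and $v_n$. We may therefore pass to the limit, and Proposition 4.1 gives $AA^Hv=\varphi(\theta)v$. Put $f=A^Hv$. Then

$$Af=\varphi(\theta)v,\qquad A^HAf=\varphi(\theta)f .$$

By (5), the vector $g=(\theta I-\Sigma)Rf$ satisfies $R^Hg=0$. This says that $g_t=qg_{t+k}$ for all $t$, and hence $g_t=q^rg_{t+rk}$ for all $r$. Since $q\le1$ and $g\in\ell^2$, letting $r\to\infty$ shows that $g=0$. In coordinates,

$$(\theta-\sigma_j^2)f_j=0\quad(j\le k),\qquad\quad f_{t+k}=qf_t\quad(t\ge1). \tag{7}$$

If $\sigma_i^2>\sqrt c$, then $\theta=\sigma_i^2$, and the first equation gives $f_j=0$ for $j\le k$, $j\ne i$. If $\sigma_i^2\le\sqrt c$, then $q=1$, and the second equation makes $f$ periodic. Being square-summable, $f$ is then zero.

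In either case, for the indices $j$ in the statement,

$$\varphi(\theta)v_j=(Af)_j=\sqrt{1+\sigma_j^2}\;f_j=0 .\qquad∎$$

This proves (1). We also obtain the diagonal approximation that the detector analysis in [1] uses.

*Corollary 4.1:* Under the same model, let $\widehat k\le k$, let $\widehat U=[\widehat u_1\ \dots\ \widehat u_{\widehat k}]$, and let $D=\mathbf{diag}(d_1,\dots,d_k)$ be fixed. Then

$$|\langle u_i,\widehat u_i\rangle|^2\xrightarrow{\text{a.s.}}\rho_i:=\begin{cases}\dfrac{\sigma_i^4-c}{\sigma_i^4+c\,\sigma_i^2}&\text{if }\sigma_i^2>\sqrt c\\[2mm]0&\text{otherwise}\end{cases} \tag{8}$$

for $i\le k$, and

$$\widehat U^HUDU^H\widehat U\xrightarrow{\text{a.s.}}\mathbf{diag}(d_1\rho_1,\dots,d_{\widehat k}\rho_{\widehat k}).$$

*Proof:* The second case of (8) is part of Theorem 4.1, and the first is proved in the Appendix. The $(a,b)$ entry of the matrix is $\sum_{j\le k}d_j\overline{\langle u_j,\widehat u_a\rangle}\langle u_j,\widehat u_b\rangle$. By Theorem 4.1, every term tends to zero except possibly the one with $j=a=b$. ∎

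## V. Discussion and Insights

### A. Why the Cross Terms Vanish

The limit (3) links two coordinates only if they are congruent modulo $k$. It is thus a direct sum of $k$ chains, and $u_j$ is the first coordinate of the $j$-th chain. By (7), an eigenvector with eigenvalue $\varphi(\theta)$, $\theta\ge\sqrt c$, can occupy that chain only if $\theta=\sigma_j^2$. It is then a geometric sequence with ratio $\sqrt c/\sigma_j^2$. The phase transition is the point at which this sequence stops being square-summable.

### B. Why Eigenvalue Spacings Are Not Needed

For an uninformative component, $\widehat\lambda_i$ approaches the edge $(1+\sqrt c)^2$, and its distance to neighboring eigenvalues tends to zero. Perturbation arguments are delicate in this regime. The proof of Theorem 4.1 never divides by an eigenvalue gap, because it only asks which square-summable vectors solve the limiting equation. At the edge, only the zero vector does. In particular, the critical case $\sigma_i^2=\sqrt c$ needs no separate treatment.

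## VI. Conclusion

We proved Theorem 3.1 of [1] for all signal strengths, together with the eigenvalue limits and the diagonal inner products that [1] quotes from the literature. The argument consists of a band reduction, a Gaussian tail bound, and the identity (5). It relies on the Gaussian model assumed in [1] and gives no rate of convergence. For non-Gaussian data and for rates, the methods of [5], [6] remain the appropriate ones.

## Appendix

*Proof of (8) for $\sigma_i^2>\sqrt c$:* Take $\theta=\sigma_i^2$ and $f=R^{-1}e_i$. Then $f_i=1$ and $\|f\|^2=1/(1-q^2)$, and (5) gives $A^HAf=\varphi(\theta)f$. The unit vector $h=Af/\|Af\|$ therefore satisfies $AA^Hh=\varphi(\theta)h$ and

$$|h_i|^2=\frac{(1+\sigma_i^2)(1-q^2)}{\varphi(\theta)}=\rho_i .$$

By Proposition 3.2, $(A_nA_n^H-\varphi(\theta)I)h\to0$.

Set $\sigma_{k+1}=0$. The proof of (6) applies unchanged to the index $i+1$ and any parameter $\theta'$ with $\max(\sigma_{i+1}^2,\sqrt c)<\theta'<\theta$. Since $\varphi$ is strictly increasing on $(\sqrt c,\infty)$, we get $\limsup\widehat\lambda_{i+1}<\varphi(\theta)$. If $i>1$, Proposition 4.1 gives $\lim\widehat\lambda_{i-1}>\varphi(\theta)$.

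Hence, for large $n$, the spectrum of $A_nA_n^H$ on the orthogonal complement of $v_n$ stays at least some distance $\gamma>0$ from $\varphi(\theta)$. Consequently

$$\|h-\langle v_n,h\rangle v_n\|\le\gamma^{-1}\big\|(A_nA_n^H-\varphi(\theta)I)h\big\|\to0 .$$

It follows that $|\langle v_n,h\rangle|\to1$ and $|(v_n)_i|\to|h_i|$. By (2), this is the claim. ∎
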